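# The Parametric Eigenvalue Bound for the Quadratic Assignment Problem Is NP-Hard to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic and projected eigenvalue bounds for the symmetric Quadratic Assignment Problem (QAP) are known to correspond to semidefinite programming (SDP) relaxations. We ask whether the same is true of the parametric eigenvalue bound, in which the basic bound is maximized over row, column and diagonal perturbations of the data. This bound always lies between the projected bound and an explicit SDP bound. It equals the SDP bound if there is no linear term and one of the matrices is walk-regular with constant row sums. In general, however, we show that it is strongly NP-hard to compute. This holds even on problems where it is guaranteed to equal one of the two enclosing bounds, and both of these values are known. We also show that it is not concave in the linear cost matrix, so it is not the value of any relaxation in which that matrix appears only in the linear term of the objective.

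**Keywords:** Quadratic Assignment Problem, Eigenvalue Bounds, Semidefinite Programming, NP-Hardness.

## 1 Introduction

Given real $n\times n$ matrices $A$, $B$ and $C$, with $A$ and $B$ symmetric, the Quadratic Assignment Problem is

$$\mathrm{QAP}(A,B,C):\qquad \min_{X\in\Pi}\ f(X)=\operatorname{tr}(AXB+C)X^T,$$

where $\Pi$ is the set of permutation matrices. When $C=0$ we call the problem homogeneous and omit $C$ from the notation.

Three classical lower bounds for QAP are based on eigenvalues:

- the basic bound EB of Finke, Burkard and Rendl [4];
- the projected bound PB of Hadley, Rendl and Wolkowicz [7];
- the parametric bound of Rendl and Wolkowicz [9], which maximizes EB over perturbations of the data that preserve $f$ on $\Pi$.

Anstreicher and Wolkowicz [2] showed that the first of these corresponds to a semidefinite relaxation, and Anstreicher [1] did the same for the second. The third is described in [1] as strong but troublesome, because the function to be maximized is neither smooth nor concave. In practice the maximization is only approximate. We write PEB for the exact supremum.

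It is natural to ask whether PEB is also a semidefinite program in disguise. Nonconcavity alone does not settle this, since the results of [1, 2] themselves give convex formulations of nonconvex problems. Moreover, for graph equipartition the best diagonal perturbation in an eigenvalue bound is known to be given by an SDP; see Karisch and Rendl [8].

Our main result, Theorem 5.3, is that the answer is negative in a strong sense. From any graph we construct a homogeneous QAP whose optimal solution is the identity, and for which PB is strictly below the optimal value. If the graph is 3-colorable, a perturbation closes the whole gap. Otherwise no perturbation closes any part of it. The matrices can be chosen either to have zero row sums or to be metric distance matrices. On all of these problems an explicit SDP bound is exact.

To our knowledge the complexity of PEB has not been determined before. The closest result is due to Chen and Xia [3], who show that minimizing $\operatorname{tr}AXBX^T$ over orthogonal matrices with unit row sums is NP-hard. They use a reduction from Partition and leave strong NP-hardness open. Their problem is a minimization over $X$. In ours the minimization over $X$ is easy for each perturbation, and the difficulty is in choosing the perturbation.

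Section 2 defines the three bounds. In Section 3 we give an SDP that dominates PEB, and a class of problems for which the two agree. In Section 4 we analyze a family of block-diagonal problems and show that PEB is not concave in $C$. Section 5 contains the hardness proof.

**Notation.** We write $A\bullet B=\operatorname{tr}AB^T$, and $\otimes$ for the Kronecker product. The vector of ones is $e$, the unit vectors are $e_i$, and $E=ee^T$, with dimensions determined by context. The vector $\lambda(A)$ lists the eigenvalues of $A$. The operators $\operatorname{diag}$, $\operatorname{Diag}$ and $\mathbf{vec}$ have their usual meanings, and $A^\circ=A-\operatorname{Diag}(\operatorname{diag}A)$. The minimum and maximum of $\sum_i x_iy_{\sigma(i)}$ over permutations $\sigma$ are $\langle x,y\rangle_-$ and $\langle x,y\rangle_+$. We let $[t]_+=\max\{t,0\}$ and $\mathrm{LAP}(C)=\min_{X\in\Pi}C\bullet X$. The name of an optimization problem also denotes its value.

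## 2 Eigenvalue Bounds for QAP

The minimum of $\operatorname{tr}AXBX^T$ over orthogonal $X$ is $\langle\lambda(A),\lambda(B)\rangle_-$; see [4, 9]. This gives the basic bound

$$\mathrm{EB}(A,B,C)=\langle\lambda(A),\lambda(B)\rangle_-+\mathrm{LAP}(C).$$

Let $a=\operatorname{diag}A$ and $b=\operatorname{diag}B$. A *perturbation* is given by vectors $g,h,r,s\in\Re^n$, and replaces the data with

$$\begin{aligned}
A'&=A+eg^T+ge^T+\operatorname{Diag}(r),\\
B'&=B+eh^T+he^T+\operatorname{Diag}(s),\\
C'&=C-2[Aeh^T+ge^TB+gs^T+rh^T+ngh^T+(e^Tg)eh^T]-[as^T+rb^T+rs^T].
\end{aligned}\tag{1}$$

These are the formulas of [1]. They ensure that

$$C'\bullet X=f(X)-\operatorname{tr}A'XB'X^T\qquad\text{for all }X\in\Pi. \tag{2}$$

The parametric bound is

$$\mathrm{PEB}(A,B,C)=\sup_{g,h,r,s}\ \mathrm{EB}(A',B',C').$$

By (2), PEB is unchanged if the data are first perturbed.

Let the columns of $V$ be an orthonormal basis of $e^\perp$, and write $\hat S=V^TSV$ for any $n\times n$ matrix $S$. The projected bound [7] is

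$$\begin{aligned}
\mathrm{PB}(A,B,C)&=\langle\lambda(\hat A),\lambda(\hat B)\rangle_-+\mathrm{LAP}\big(C+\tfrac2nAee^TB\big)-\tfrac1{n^2}(e^TAe)(e^TBe)\\
&=\langle\lambda(\hat A),\lambda(\hat B)\rangle_-+\min_{X\in\Pi}\big[f(X)-\operatorname{tr}\hat A\hat X\hat B\hat X^T\big].
\end{aligned}\tag{3}$$

The second form shows that PB is unchanged by perturbations in which $r$ and $s$ are multiples of $e$. The following observation is elementary.

**Lemma 2.1** *For every perturbation, $\mathrm{PB}(A',B',C')\le\mathrm{PEB}(A,B,C)$.*

*Proof:* Since PEB is invariant, it suffices to show that $\mathrm{PB}(A,B,C)\le\mathrm{PEB}(A,B,C)$. Take $r=s=0$, and choose $g,h$ so that $A'=V\hat AV^T+(\mu/n)E$ and $B'=V\hat BV^T-(\mu/n)E$. For large $\mu$,

$$\langle\lambda(A'),\lambda(B')\rangle_-=\langle\lambda(\hat A),\lambda(\hat B)\rangle_--\mu^2.$$

Also $\operatorname{tr}A'XB'X^T=\operatorname{tr}\hat A\hat X\hat B\hat X^T-\mu^2$ on $\Pi$. By (2) and (3), $\mathrm{EB}(A',B',C')=\mathrm{PB}(A,B,C)$. □

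## 3 Semidefinite Programming Relaxations

Let $Y$ be a symmetric matrix of order $n^2$, partitioned into $n\times n$ blocks $Y_{[ij]}$. Put $\operatorname{bdiag}(Y)=\sum_iY_{[ii]}$ and $\operatorname{odiag}(Y)_{ij}=\operatorname{tr}Y_{[ij]}$. Let $F$ be the matrix obtained by stacking $e^T\otimes I$ on $I\otimes e^T$. The relaxations below share the constraints

$$\operatorname{bdiag}(Y)=I,\qquad \operatorname{odiag}(Y)=I,\qquad Y\bullet F^TF=2n. \tag{4}$$

**Proposition 3.1** [1, 2]

1. *If $Y\succeq0$ and $\operatorname{bdiag}(Y)=\operatorname{odiag}(Y)=I$, then $(B\otimes A)\bullet Y\ge\langle\lambda(A),\lambda(B)\rangle_-$.*
2. *Let $\mathcal Y$ be the set of $Y\succeq E/n^2$ satisfying (4). If $e$ is an eigenvector of $B$, then $\mathrm{PB}(A,B)=\min_{Y\in\mathcal Y}(B\otimes A)\bullet Y$.*

Consider the problem

$$\begin{array}{lll}
\mathrm{SDP}^*(A,B,C):&\min&(B\otimes A)\bullet Y+C\bullet X\\
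&\text{s.t.}&Y\text{ satisfies (4)},\quad \operatorname{diag}Y=\mathbf{vec}(X),\quad Y\succeq\mathbf{vec}(X)\,\mathbf{vec}(X)^T\\
&&(e_ie_i^T\otimes A^\circ)\bullet Y=0,\quad (B^\circ\otimes e_ie_i^T)\bullet Y=0,\quad i=1,\dots,n.
\end{array}$$

Without its last line this is the basic relaxation of Zhao, Karisch, Rendl and Wolkowicz [11]. The last line consists of $2n$ linear combinations of their "gangster" equations, which set certain entries of $Y$ to zero. Every $X\in\Pi$ is feasible together with $Y=\mathbf{vec}(X)\,\mathbf{vec}(X)^T$.

**Lemma 3.2** *The feasible set and the objective values of $\mathrm{SDP}^*$ are unchanged by perturbations. Consequently*

$$\mathrm{PB}(A,B,C)\le\mathrm{PEB}(A,B,C)\le\mathrm{SDP}^*(A,B,C)\le\mathrm{QAP}(A,B,C).$$

*Proof:* Suppose that $(X,Y)$ satisfies the first line of constraints. Then $X$ is doubly stochastic, so $\|F\,\mathbf{vec}(X)\|^2=2n$. The positive semidefinite matrix $\Delta=Y-\mathbf{vec}(X)\,\mathbf{vec}(X)^T$ therefore has $\Delta\bullet F^TF=0$, and hence $F\Delta=0$. It follows that for every symmetric $S$,

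$$\big(S\otimes(eg^T+ge^T)\big)\bullet Y=2g^TXSe,\qquad \big((eh^T+he^T)\otimes S\big)\bullet Y=2e^TSXh. \tag{5}$$

We have $A'^\circ=A^\circ+eg^T+ge^T-2\operatorname{Diag}(g)$, and similarly for $B'$. Taking $S=e_ie_i^T$ in (5) thus shows that the last line of constraints is unchanged.

If that line also holds, then

$$(\operatorname{Diag}(s)\otimes A)\bullet Y=a^TXs,\quad (B\otimes\operatorname{Diag}(r))\bullet Y=r^TXb,\quad (\operatorname{Diag}(s)\otimes\operatorname{Diag}(r))\bullet Y=r^TXs.$$

Together with (5), these give

$$(B'\otimes A'-B\otimes A)\bullet Y=2e^TA'Xh+2g^TX(Be+s)+a^TXs+r^TXb+r^TXs=(C-C')\bullet X.$$

This proves the invariance. By Proposition 3.1 and Birkhoff's theorem, $(B'\otimes A')\bullet Y+C'\bullet X\ge\mathrm{EB}(A',B',C')$, so $\mathrm{PEB}\le\mathrm{SDP}^*$. The first inequality is Lemma 2.1. □

A symmetric matrix is *walk-regular* if all of its powers have constant diagonal; the term comes from graph theory [6]. A matrix invariant under a transitive permutation group is walk-regular and has constant row sums. The next theorem therefore covers the standard formulations of the traveling salesman and graph equipartition problems. It extends the kind of equivalence known for equipartition [8].

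**Theorem 3.3** *Let $B$ be walk-regular, with $e$ as an eigenvector. Then $\mathrm{PEB}(A,B)=\mathrm{SDP}^*(A,B)$ for every symmetric $A$.*

*Proof:* Write $b=b_0e$, and perturb using $r$ only. Then $C'=-b_0re^T$. Since $(I\otimes\operatorname{Diag}(r))\bullet Y=e^Tr$ on $\mathcal Y$, Proposition 3.1 gives

$$\mathrm{PB}(A',B,C')=\min_{Y\in\mathcal Y}\ (B\otimes A)\bullet Y+(B^\circ\otimes\operatorname{Diag}(r))\bullet Y.$$

The set $\mathcal Y$ is compact and convex. By Lemma 2.1 and the minimax theorem [10], there is a $Y\in\mathcal Y$ with $(B^\circ\otimes e_ie_i^T)\bullet Y=0$ for all $i$, and $(B\otimes A)\bullet Y\le\mathrm{PEB}(A,B)$.

Let $\bar Y$ be the Haar average of $(Q\otimes I)Y(Q\otimes I)^T$ over the orthogonal matrices $Q$ with $Qe=e$ and $QB=BQ$. Then $\bar Y$ has all the properties just listed for $Y$.

Let $P_1,P_2,\dots$ be the orthogonal projectors onto the eigenspaces of $B$ within $e^\perp$. Each is a polynomial in $B$, possibly minus $E/n$, and so has constant diagonal. The average of $Q^Te_ie_i^TQ$ is therefore

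$$\frac{E}{n^2}+\sum_l\frac{(P_l)_{ii}}{\operatorname{tr}P_l}P_l=\frac{E}{n^2}+\frac1n\Big(I-\frac En\Big)=\frac In.$$

Hence $\bar Y_{[ii]}=\operatorname{bdiag}(Y)/n=I/n$ for every $i$. It follows that $(E/n,\bar Y)$ is feasible in $\mathrm{SDP}^*(A,B)$, so $\mathrm{SDP}^*(A,B)\le\mathrm{PEB}(A,B)$. The reverse inequality is in Lemma 3.2. □

## 4 Block Problems

We now consider direct sums of matrices of the kind in Theorem 3.3. For these, choosing a perturbation resembles translating finite sets of points in the plane so that their union is a chain. Here a *chain* is a collection of points, any two of which are comparable in the componentwise order.

Let $d\ge2$ be a power of two, and $m=d-1$. Let $u_0=e/\sqrt d,\ u_1,\dots,u_m$ be the columns of a normalized Sylvester–Hadamard matrix. They are orthonormal, with entries $\pm1/\sqrt d$. Let $n=Nd$, divide the coordinates into $N$ consecutive blocks of size $d$, and put $w_{kj}=e_k\otimes u_j$.

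A *block problem* is specified by points $(\alpha_{kj},\beta_{kj})$, for each block $k$ and $j=1,\dots,m$, and by a symmetric $N\times N$ matrix $\Gamma$ with zero diagonal. We require that

$$\sum_j\alpha_{kj}=\sum_j\beta_{kj}=d\theta_k$$

for some numbers $\theta_k$. The data are

$$A=\sum_{k,j}\alpha_{kj}w_{kj}w_{kj}^T,\qquad B=-\sum_{k,j}\beta_{kj}w_{kj}w_{kj}^T,\qquad C=\Gamma\otimes\frac Ed.$$

Thus $Ae=Be=0$ and $a=-b=\theta\otimes e$. We write $f_0=f(I)=-\alpha^T\beta$.

For $x\in\Re^N$, let $\alpha+x$ denote the vector with entries $\alpha_{kj}+x_k$, and define $\beta+y$ similarly. Let

$$\begin{aligned}
D(x,y)&=\langle\alpha+x,\beta+y\rangle_+-(\alpha+x)^T(\beta+y)\ \ge 0,\\
L_{kl}(x,y)&=m\,\xi\eta+d(\theta_k-\theta_l)(\xi+\eta)-2\Gamma_{kl},
\end{aligned}$$

where $\xi=x_k-x_l$ and $\eta=y_k-y_l$.

The next lemma bounds the effect of an arbitrary perturbation using only $2N$ numbers. The vectors $g$ and $h$ drop out entirely.

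**Lemma 4.1** *Consider any perturbation of a block problem. Let $x_k$ and $y_k$ be the averages of $r$ and $-s$ over block $k$. Then for all $k,l$, including $k=l$,*

$$\mathrm{EB}(A',B',C')\le f_0-D(x,y)-L_{kl}(x,y).$$

*Proof:* Let $\pi$ be the permutation of the blocks that exchanges $k$ and $l$, and use the same letter for its matrix. Put $U=I\otimes u_0$ and $c=\operatorname{tr}(U^TA'U)\pi(U^TB'U)\pi$. For $j\ge1$ the vector $w_{ij}$ is orthogonal to $e$, and its nonzero entries are $\pm1/\sqrt d$. Hence

$$w_{ij}^TA'w_{ij}=\alpha_{ij}+x_i,\qquad w_{ij}^TB'w_{ij}=-(\beta_{ij}+y_i). \tag{6}$$

We first bound the eigenvalue term. Let $\sigma$ be a permutation of the pairs $\iota=(i,j)$, $j\ge1$, that attains $\langle\alpha+x,\beta+y\rangle_+$. Consider the orthogonal matrix

$$X=U\pi U^T+\sum_\iota\epsilon_\iota w_\iota w_{\sigma(\iota)}^T,$$

where the $\epsilon_\iota$ are independent uniform signs. All cross terms in $XB'X^T$ have mean zero. Averaging $\operatorname{tr}A'XB'X^T$ and using (6), we obtain

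$$\langle\lambda(A'),\lambda(B')\rangle_-\le c-\langle\alpha+x,\beta+y\rangle_+. \tag{7}$$

Next we bound the linear term. Let $X=(\pi\otimes I)Q$, where $Q$ is block diagonal with independent, uniformly distributed permutation matrices as its blocks. Let $J=I-E/d=\sum_{j\ge1}u_ju_j^T$. By (6), the mean of $QB'Q^T$ is

$$UU^TB'UU^T-\frac1m\sum_i(d\theta_i+my_i)\,e_ie_i^T\otimes J.$$

The mean of $\operatorname{tr}A'XB'X^T$ is therefore

$$c-\frac1m\sum_i(d\theta_i+mx_i)(d\theta_{\pi(i)}+my_{\pi(i)}).$$

The same formula, with $c=0$ and $x=y=0$, gives the mean of $\operatorname{tr}AXBX^T$. Also $C\bullet X=\sum_i\Gamma_{i\pi(i)}$. Averaging (2) now gives

$$\begin{aligned}
\mathrm{LAP}(C')&\le-c+\sum_i\big[\Gamma_{i\pi(i)}+mx_iy_{\pi(i)}+d(\theta_iy_{\pi(i)}+x_i\theta_{\pi(i)})\big]\\
&=-c+(\alpha+x)^T(\beta+y)-\alpha^T\beta-L_{kl}(x,y).
\end{aligned}\tag{8}$$

The uncontrolled quantity $c$ cancels when (7) and (8) are added, and the lemma follows. □

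We next choose the points so that $D$ penalizes prescribed values of $x_k-x_l$. Fix a positive integer $R$. A *restriction* is a quadruple $(k,l,p,q)$, where $k\ne l$ are blocks and $-1\le p<q\le R$ are integers. It is *violated* by $x$ if $p<x_k-x_l<q$.

Suppose we are given $M$ restrictions, integers $\theta_k\le0$, and $d\ge2M+2$. For the $i$th restriction $(k,l,p,q)$, let $j=2i-1$ and $j'=2i$, and set

$$\begin{aligned}
(\alpha_{kj},\beta_{kj})&=(2Rj,\,2Rj),&(\alpha_{lj},\beta_{lj})&=(2Rj+p,\,2Rj+q),\\
(\alpha_{kj'},\beta_{kj'})&=(2Rj',\,2Rj'),&(\alpha_{lj'},\beta_{lj'})&=(2Rj'+q,\,2Rj'+p).
\end{aligned}\tag{9}$$

All other points with second index less than $m$ are $(0,0)$. In each block the $\alpha$'s and $\beta$'s defined so far have the same nonnegative sum. We can therefore choose $\alpha_{km}=\beta_{km}\le0$ so that both sums become $d\theta_k$.

For a restriction $(k,l,p,q)$, with $\xi$ and $\eta$ as before, define its *penalty*

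$$\phi=[(\xi-p)(q-\eta)]_++[(q-\xi)(\eta-p)]_+.$$

The two products are the gains in $(\alpha+x)^T(\beta+y)$ from exchanging the second coordinates within the two pairs in (9). All of these pairs are disjoint, so

$$D(x,y)\ge\sum\phi,\qquad\text{and}\qquad \phi\ge(q-p)\,[\min\{\xi-p,\ q-\xi\}]_+. \tag{10}$$

The second inequality holds because $[q-\eta]_++[\eta-p]_+\ge q-p$.

For $t\in\Re^N$, define

$$\delta(t)=\sum_{(k,l,p,q)}2\,[(t_k-t_l-p)(q-t_k+t_l)]_+,$$

$$H_{kl}(t)=\frac{\Gamma_{kl}}d+\frac{(\theta_k-\theta_l)^2-(\theta_k-\theta_l+t_k-t_l)^2}{2}.$$

Note that $\delta(t)=0$ exactly when $t$ violates no restriction.

**Lemma 4.2** *For the block problem defined by (9), let $t\in[0,R-1]^N$, and take $g=h=0$ and $r=-s=t\otimes e$.*

1. *If $H_{kl}(t)\ge0$ for all $k,l$, then $\mathrm{EB}(A',B',C')=f_0-\delta(t)$.*
2. *If $H_{kl}(t)\ge\delta(t)/2$ for all $k\neq l$, then $\mathrm{SDP}^*(A,B,C)=\mathrm{QAP}(A,B,C)=f_0$.*

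*Proof:* Put $\alpha_{k0}=\beta_{k0}=0$. The $n$ vectors $w_{kj}$, $j\ge0$, are common eigenvectors of $A'$ and $-B'$. Their eigenvalue pairs are the points $(\alpha_{kj}+t_k,\ \beta_{kj}+t_k)$.

The two points in (9) with second index $j$ are translated into the square $[2Rj-1,\ 2R(j+1)-1]^2$. All remaining points lie on the diagonal, with coordinates at most $R-1$. Two points can thus be incomparable only if they form one of the pairs in (9), and this happens exactly when $t$ violates the corresponding restriction. In particular, the points of any one block form a chain.

Exchanging second coordinates within each incomparable pair makes all $n$ points a chain. By the rearrangement inequality,

$$\langle\lambda(A'),\lambda(B')\rangle_-=\operatorname{tr}A'B'-\delta(t). \tag{11}$$

From (1), $C'=C+(a+r)(a+r)^T-aa^T$. For doubly stochastic $X$ we have $v^TXv=v^Tv-\frac12\sum_{i,j}X_{ij}(v_i-v_j)^2$ for every $v$. Writing $X^{kl}$ for the sum of the entries of $X$ in block $(k,l)$, we obtain

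$$C'\bullet X=\operatorname{tr}C'+\sum_{k\ne l}H_{kl}(t)X^{kl}. \tag{12}$$

Since $\operatorname{tr}A'B'+\operatorname{tr}C'=f_0$, part 1 follows from (11) and (12).

For part 2, let $(X,Y)$ be feasible in $\mathrm{SDP}^*$. Index the $n$ common eigenvectors by $\iota$, and let $\lambda_\iota$ and $\lambda'_\iota$ be the corresponding eigenvalues of $A'$ and $B'$. Define

$$Z_{\iota\iota'}=(w_{\iota'}\otimes w_\iota)^TY(w_{\iota'}\otimes w_\iota).$$

By (4), $Z$ is doubly stochastic. Moreover $Z^{kl}=X^{kl}$, because both are the trace of the principal submatrix of $Y$ corresponding to (block $l$) $\otimes$ (block $k$). We claim that

$$(B'\otimes A')\bullet Y=\sum_{\iota,\iota'}\lambda_\iota\lambda'_{\iota'}Z_{\iota\iota'}\ \ge\ \operatorname{tr}A'B'-\frac{\delta(t)}2\sum_{k\ne l}Z^{kl}. \tag{13}$$

By Birkhoff's theorem it suffices to check the inequality when $Z$ is a permutation matrix. If $Z$ preserves the blocks, it holds because each block is a chain. Otherwise $\sum_{k\neq l}Z^{kl}\ge2$, and it follows from (11).

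Adding (12) and (13), and using Lemma 3.2, gives $\mathrm{SDP}^*\ge f_0$. Finally, $\mathrm{SDP}^*\le\mathrm{QAP}\le f(I)=f_0$. □

A first consequence requires no complexity assumption.

**Theorem 4.3** *There are symmetric matrices $A,B$ of order $24$ for which $\mathrm{PEB}(A,B,C)$ is not concave in $C$. Consequently there is no set $\mathcal S$, even one depending on $A$ and $B$, such that*

$$\mathrm{PEB}(A,B,C)=\inf\{\zeta+C\bullet X:(\zeta,X)\in\mathcal S\}\quad\text{for all }C.$$

*Proof:* Take $N=3$, $d=8$, $R=3$ and $\theta=0$, with one restriction $(k,l,-1,1)$ for each of the three pairs of blocks. For a permutation $t$ of $(0,1,2)$, let $\Gamma_{kl}=4(t_k-t_l)^2$. Then $\delta(t)=0$ and $H(t)=0$, so $\mathrm{PEB}=f_0$ by Lemma 4.2. The value $f_0$ does not depend on $t$.

The average of these six matrices $\Gamma$ has all off-diagonal entries equal to $8$. For this average, suppose that some perturbation has $\mathrm{EB}>f_0-1/4$. By Lemma 4.1, $D<1/4$, and $L_{kl}=7\xi\eta-16<1/4$ for all $k\ne l$.

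The penalties are unchanged when $(\xi,\eta)$ is replaced by $(-\xi,-\eta)$, so we may order the blocks by increasing $x_k$. For consecutive blocks $\xi\ge0$, and (10) gives $2(1-\xi)<1/4$ and $(\xi+1)(1-\eta)<1/4$. Thus $\xi>7/8$ and $\eta>3/4$. For the two extreme blocks we then have

$$L_{kl}>7\cdot\tfrac74\cdot\tfrac32-16>\tfrac14,$$

a contradiction. Hence $\mathrm{PEB}\le f_0-1/4$ at the average. The last assertion follows because an infimum of affine functions is concave. □

## 5 Complexity of the Parametric Bound

Let $G$ be a graph with vertices $1,\dots,\nu$, where $\nu\ge1$, and with $\kappa$ edges. We use blocks $0,1,\dots,\nu,z$, where $z=\nu+1$. Let $M=3+2\nu+\kappa$, let $d$ be the least power of two with $d\ge2M+2$, and let $n=(\nu+2)d$. Set

$$T=6z,\qquad K=2\kappa+6,\qquad R=10nKz,\qquad \theta_k=-Kk,\qquad \Gamma_{kl}=\gamma d(k-l)^2,$$

where $\gamma$ is either $0$ or $nK^2/4$. The $M$ restrictions are

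$$(z,0,-1,1),\qquad(z,0,0,T),\qquad(0,z,0,R); \tag{14a}$$

$$(v,0,\,6v+6,\,R),\qquad(z,v,\,T-6v,\,R),\qquad v=1,\dots,\nu; \tag{14b}$$

$$\big(v,v',\,6(v-v')-3,\,6(v-v')+3\big)\qquad\text{for each edge }vv'\text{ with }v>v'. \tag{14c}$$

The restrictions (14a) act as a switch. The unperturbed problem pays a penalty of $2$, which can be reduced only by moving $x_z-x_0$ almost to $T$ or beyond. Once this is done, (14b) confines each $x_v$ to a short interval, and (14c) forces its position there to encode a color.

**Lemma 5.1** *For either value of $\gamma$, this block problem has $\mathrm{EB}=\mathrm{PB}=f_0-2$ and $\mathrm{SDP}^*=\mathrm{QAP}=f_0$. If $G$ is 3-colorable, some perturbation has $\mathrm{EB}(A',B',C')=f_0$.*

*Proof:* We apply Lemma 4.2 three times.

First let $t=0$. Only the first restriction is violated, $\delta(t)=2$, and $H_{kl}(t)\ge0$. Hence $\mathrm{EB}=f_0-2$. Since $Ae=Be=0$, passing from EB to PB only removes one point $(0,0)$ from the chain that gives (11). So $\mathrm{PB}=f_0-2$ as well.

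Next let $t_k=6k$. Exactly the restrictions (14c) are violated, and $\delta(t)=18\kappa$. For $k\ne l$,

$$H_{kl}(t)\ge\tfrac12\big(K^2-(K-6)^2\big)=12\kappa+18\ge\delta(t)/2.$$

Hence $\mathrm{SDP}^*=\mathrm{QAP}=f_0$.

Finally, given a proper coloring $\chi_v\in\{0,1,2\}$, let $t_0=0$, $t_z=T$ and $t_v=6v+3\chi_v$. No restriction is violated. Also $0\le t_{k+1}-t_k\le12\le2K$ for every $k$, so

$$|\theta_k-\theta_l+t_k-t_l|\le|\theta_k-\theta_l|$$

for all $k,l$. Thus $H_{kl}(t)\ge0$, and $\mathrm{EB}(A',B',C')=f_0$. □

**Lemma 5.2** *For either value of $\gamma$, suppose that a perturbation has $\mathrm{EB}(A',B',C')>f_0-2$. Let $x_k$ be the average of $r$ over block $k$, and put $\tau_v=x_v-x_0-6v$. Then $\chi_v=\lfloor3(\tau_v+1)/8\rfloor$ is a proper 3-coloring of $G$.*

*Proof:* By Lemma 4.1 and (10), the penalties sum to less than $2$, and $L_{kl}<2$ for all $k,l$.

Consider a restriction of the form $(k,l,p,R)$. It has $0\le p\le T$. We claim that $\xi<R/2$. Suppose instead that $\xi\ge R/2$. If $\eta\le R/2$, then $\phi\ge(R/2-T)R/2\ge2$, which is impossible. If $\eta>R/2$, then $\xi+\eta\le4\xi\eta/R$. Using $d\le2m$, $|\theta_k-\theta_l|\le Kz$ and $2\Gamma_{kl}\le mnK^2z^2$, we get

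$$L_{kl}\ge m\xi\eta\Big(1-\frac{8Kz}R\Big)-mnK^2z^2\ge m\Big(\frac{R^2}8-nK^2z^2\Big)\ge2,$$

which is also impossible. This proves the claim. For every such restriction, (10) now gives

$$\phi\ge(R-p)[\xi-p]_+\ge4[\xi-p]_+,\qquad\text{and hence}\qquad\xi<p+\tfrac12. \tag{15}$$

Let $\xi_0=x_z-x_0$. By (10) and (15), the penalties of (14a) sum to at least

$$2\,[1-|\xi_0|]_++T\,[\min\{\xi_0,\,T-\xi_0\}]_++4\,[-\xi_0]_+.$$

If $\xi_0\le T/2$, this is at least $2(1-|\xi_0|)+4|\xi_0|\ge2$, since $T\ge12$. Therefore $\xi_0>T/2$, and the middle term then forces $\xi_0>T-\frac12$.

Applying (15) to (14b) gives

$$x_v-x_0<6v+\tfrac{13}2,\qquad x_z-x_v<T-6v+\tfrac12.$$

Together with $\xi_0>T-\frac12$, these imply $-1<\tau_v<7$. Thus $\chi_v\in\{0,1,2\}$.

For an edge $vv'$, (10) applied to (14c) gives $6(3-|\tau_v-\tau_{v'}|)<2$. So $|\tau_v-\tau_{v'}|>8/3$, and $\chi_v\neq\chi_{v'}$. □

**Theorem 5.3** *From a graph $G$ one can construct, in polynomial time, symmetric integer matrices $A,B$ with polynomially bounded entries and an integer $d>0$ such that:*

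1. *$\mathrm{SDP}^*(A,B)=\mathrm{QAP}(A,B)=\operatorname{tr}AB$, and $\mathrm{PB}(A,B)=\operatorname{tr}AB-2d^2$.*
2. *If $G$ is 3-colorable, then $\mathrm{PEB}(A,B)=\mathrm{QAP}(A,B)$.*
3. *If $G$ is not 3-colorable, then $\mathrm{PEB}(A,B)=\mathrm{PB}(A,B)$.*

*The construction can be made to satisfy either one of the following conditions: (i) $Ae=Be=0$; (ii) $A$ and $B$ are distance matrices of finite metric spaces.*

*Proof:* Lemmas 3.2, 5.1 and 5.2 give the three assertions for the block problem, with $f_0$ in place of $\operatorname{tr}AB$ and a gap of $2$. For (i), take $\gamma=0$, so that $C=0$. Multiply $A$ and $B$ by $d$. The entries become integers, and all bounds are multiplied by $d^2$.

For (ii), take $\gamma=nK^2/4$, so that $C_{ij}=n(a_i-a_j)^2/4$. Apply the perturbation $g=-a/2$, $h=a/2$, $r=s=0$. Then $A'$ and $B'$ have zero diagonal, and (1) gives

$$C'_{ij}=\frac n4(a_i^2+a_j^2)+\frac{e^Ta}2\,a_j.$$

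Thus $C'$ has the form $ve^T+ev'^T$ for some vectors $v,v'$.

Next add $\omega(E-I)$ to both $A'$ and $B'$, where $\omega$ is a positive integer at least three times the absolute value of each of their entries. This is a perturbation with $g,h,r,s$ all multiples of $e$, and by (1) it preserves the form of $C'$. The off-diagonal entries of the two matrices now lie in $[2\omega/3,\,4\omega/3]$, so the triangle inequality holds.

Neither perturbation changes PB, PEB, $\mathrm{SDP}^*$ or QAP. A matrix $ve^T+ev'^T$ has constant inner product with the doubly stochastic matrices. Deleting the linear term therefore shifts all four values by the same amount, and the identity remains optimal. Finally, multiply both matrices by the even number $d$ to make them integral.

In both cases the order of the matrices and the magnitudes of their entries are polynomial in $\nu+\kappa$. □

**Corollary 5.4** *Computing PEB is strongly NP-hard, even for homogeneous problems. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can do either of the following for all homogeneous problems with integer data and $\mathrm{PB}<\mathrm{QAP}$:*

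1. *estimate PEB with an error less than $(\mathrm{QAP}-\mathrm{PB})/2$;*
2. *find a rational perturbation whose bound exceeds PB, whenever one exists.*

*Proof:* Deciding 3-colorability is NP-complete [5]. An estimate as in part 1 decides it, by comparison with $\operatorname{tr}AB-d^2$. For part 2, run the algorithm on the problem in case (i) of Theorem 5.3. Apply the rounding of Lemma 5.2 to $r/d$, and test whether the result is a proper 3-coloring. □

The proof of Lemma 5.2 also shows what a local method encounters. In the block problem, no perturbation with $x_z-x_0\le T/2$ improves on the unperturbed bound. The zero perturbation is therefore always a local maximizer, and it is a global maximizer exactly when $G$ is not 3-colorable.

## 6 Conclusion

The semidefinite interpretations of the basic and projected eigenvalue bounds extend to the parametric bound for homogeneous problems in which one matrix is walk-regular with constant row sums. They do not extend in general. The parametric bound is then NP-hard to compute, although it is dominated by a semidefinite program with only $2n$ more equations than the basic relaxation of [11].

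Our hard problems have either constant row sums or zero diagonals, but not both. We do not know the complexity of PEB for homogeneous problems in which both matrices have both properties, as adjacency matrices of regular graphs do.
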